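# The price of concentration for response-based embeddings of black-box generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box generative models can be represented by Euclidean vectors whose distances reflect how differently the models answer a common set of queries. The existing concentration bound for the Data Kernel Perspective Space embedding treats one estimator and assumes that the collection has constant rank. We determine how many responses are needed when neither the collection nor the procedure is restricted. Suppose that the distances among $n$ models must be correct to within $\varepsilon$, and that the configuration must lie within $\nu$ of some centre that does not depend on the sampled responses. The optimal number of responses per model is

$$\Theta\left(\frac{\log n}{\varepsilon^2\nu^2}\right)$$

when there are enough queries, $n\ge\max\{\varepsilon^{-3},\nu^{-2}\}$ and $\nu\le 1/\log(1/\varepsilon)$. The lower bound covers every adaptive procedure, every embedding dimension and every choice of centre. Accuracy alone costs only $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log n)$. We also prove that embedding each model from its own responses alone costs $\Theta(\varepsilon^{-4}\log n)$, even if concentration is not required.

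## 1 Introduction

The weights and training data of a generative model are often unavailable, so comparisons between models have to rely on their responses. The Data Kernel Perspective Space (DKPS) of Helm et al. (2024) turns these responses into one vector per model. Acharyya et al. (2024) prove consistency of the vectors, and Acharyya, Agterberg, Park and Priebe (2025) prove a finite-sample concentration bound. The vectors have since been used for model evaluation (Helm et al., 2026), and related vectors serve as model fingerprints (Wu et al., 2025; Hu et al., 2026). Acharyya et al. (2025) leave open what happens when the rank of the collection grows, and how a budget should be divided between queries and replicates.

We answer both questions in the minimax sense. An embedding is asked to reproduce the population dissimilarities, and also to stay in place when the responses are drawn again. We show that the costs of these two requirements multiply. The optimal cost is attained with about $\varepsilon^{-2}\log n$ queries and $\nu^{-2}$ replicates, followed by a convex correction. Our main contribution is the matching lower bound. It shows in particular that, for $\nu=\varepsilon$, no debiasing, shrinkage or adaptive sampling improves on the order attained by plain mean responses.

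Three lines of mathematical work are close to ours. Vishwanath and Arias-Castro (2025) prove minimax optimality of classical scaling for low-dimensional configurations observed through noisy dissimilarities. Larsen and Nelson (2017) and Alon and Klartag (2017) show that $\varepsilon^{-2}\log n$ dimensions, or bits per point, are needed to preserve distances. Their setting has no sampling noise, and we borrow their device of combining fixed anchors with free points. Finally, our notion of concentration is an approximate form of replicability (Impagliazzo et al., 2022). Lower bounds are known for exactly replicable estimation of means and principal components (Bun et al., 2023; Hopkins et al., 2024; arXiv:2612.46744), and for approximately replicable classification (Hopkins et al., 2025). In our problem two runs need only be close, and the procedure chooses both the representation and its centre. We do not know of an earlier lower bound in this setting.

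Section 2 formulates the problem and Section 3 describes the procedure. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Section 6.

### 1.1 Notations

Vectors and matrices are written in bold. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbf H_n=\mathbf I_n-n^{-1}\mathbf 1_n\mathbf 1_n^T$. A *configuration* is a matrix $\boldsymbol\psi$ with rows $\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$ and any number of columns. After padding with zero columns, we set

$$\operatorname{dist}(\boldsymbol\psi,\boldsymbol\psi')=\min_{\mathbf W\text{ orthogonal}}n^{-1/2}\|\mathbf H_n(\boldsymbol\psi\mathbf W-\boldsymbol\psi')\|_F .$$

This is the root mean square displacement after the best rigid motion. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural unless marked otherwise, and all maps are measurable.

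## 2 Background and Motivation

There are $n$ models $f_1,\dots,f_n$ and $m$ queries $q_1,\dots,q_m$. The vectorized response of $f_i$ to $q_j$ has distribution $F_{ij}$ on $\mathbb R^p$. Let $\boldsymbol\mu_i\in\mathbb R^{m\times p}$ have the mean of $F_{ij}$ as its $j$-th row. The population dissimilarities are

$$\boldsymbol\Delta_{ii'}=m^{-1/2}\|\boldsymbol\mu_i-\boldsymbol\mu_{i'}\|_F .$$

Acharyya et al. (2025) replace each mean by an average of $r$ replicates and apply classical multidimensional scaling. They assume bounded responses, a log-concavity condition, and that $\mathbf B=-\frac12\mathbf H_n\boldsymbol\Delta^{\circ2}\mathbf H_n$ has constant rank $d$ with a sufficiently large $d$-th eigenvalue $\lambda_d$. Here $\boldsymbol\Delta^{\circ2}$ is the entrywise square. For a bounded condition number, their spectral norm bound has order $\lambda_d^{-1/2}(n/\sqrt{mr}+1/r)$.

A bound of this kind gives two guarantees: the embedded distances are nearly correct, and the embedding is close to a configuration that does not depend on the sample. We study the cheapest way of obtaining both.

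A *procedure with budget $T$* draws a random seed $\omega$, requests at most $nT$ responses in total, and returns a configuration $\hat{\boldsymbol\psi}$. The model and the query in each request may depend on $\omega$ and on all earlier responses. The procedure is *non-adaptive* if they depend only on $\omega$.

**Definition 1.** A configuration $\hat{\boldsymbol\psi}$ is *$\varepsilon$-accurate* if

$$\max_{i,i'}\big|\,\|\hat{\boldsymbol\psi}_i-\hat{\boldsymbol\psi}_{i'}\|-\boldsymbol\Delta_{ii'}\big|\le\varepsilon .$$

A *centre* is any configuration $\boldsymbol\psi^*$ determined by $(F_{ij})$ and $\omega$. Let $T^*(n,m,\varepsilon,\nu)$ be the least budget of a procedure that admits a centre with the following property. For every collection of models, with probability at least $1/2$, the output is $\varepsilon$-accurate and $\operatorname{dist}(\hat{\boldsymbol\psi},\boldsymbol\psi^*)\le\nu$.

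The centre could be the population DKPS embedding, a regularized version of it, or the population embedding of a random subset of the queries. Our lower bound applies to all such choices.

We also consider a restriction that is natural when vectors are stored in a growing catalogue.

**Definition 2.** A procedure is *stand-alone* if it runs the same algorithm, with the same seed, on each model separately. The algorithm requests at most $T$ responses from that model and returns a point of a metric space. Accuracy is measured in that metric.

Concatenated mean responses are stand-alone, and so are the random projections and kernel means used by Wu et al. (2025) and Hu et al. (2026).

## 3 Description of the embedding method

The procedure first computes vectors that are concentrated but may be inaccurate. It then estimates the distances from separate responses and moves the vectors slightly to fit them. Fix $n\ge2$ and $\varepsilon,\nu,\beta\in(0,1/2]$, and put $L=\log(n/\beta)$.

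**Algorithm 1.**

1. *Mean responses.* Let $k_0=\lceil 2048L/\varepsilon^2\rceil$ and $k=\min\{m,k_0\}$. If $m\le k_0$, use all the queries. Otherwise draw $k$ queries uniformly with replacement. Obtain $r=\lceil512(1+L/k)/\nu^2\rceil$ responses from each model to each selected query. Let $\mathbf x_i$ be $k^{-1/2}$ times the concatenation of the sample means of $f_i$. If $\nu\le\varepsilon$, return $\hat{\boldsymbol\psi}_i=\mathbf x_i$.

2. *Distances.* Let $K=\lceil\log_2(224/\varepsilon)\rceil$ and $r_\ell=512K4^\ell$. For each level $\ell=0,\dots,K$, draw $4^{K-\ell}$ independent uniform queries. On each of them, obtain from every model four fresh batches of sizes $r_\ell,\ r_\ell/4,\ r_\ell,\ r_\ell$. For a pair $(i,i')$, let $\mathbf y_1,\dots,\mathbf y_4$ be the differences of the corresponding batch means, and compute

$$W_\ell=\big(\mathbb 1\{\|\mathbf y_1\|>2^{-\ell}\}-\mathbb 1\{\|\mathbf y_2\|>2^{1-\ell}\}\big)\langle\mathbf y_3,\mathbf y_4\rangle .$$

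   Average $W_\ell$ over the queries of level $\ell$, and let $U_{ii'}$ be the sum of these averages over the levels. Let $\hat{\boldsymbol\Delta}_{ii'}$ be the median of $\sqrt{\max(U_{ii'},0)}$ over $2\lceil16L\rceil+1$ independent repetitions.

3. *Correction.* Regard the $\mathbf x_i$ as points of $\mathbb R^{kp+n}$. Return any points of this space that satisfy, for all $i\ne i'$,

$$\|\hat{\boldsymbol\psi}_i-\mathbf x_i\|\le\nu/2,\qquad \big|\,\|\hat{\boldsymbol\psi}_i-\hat{\boldsymbol\psi}_{i'}\|-\hat{\boldsymbol\Delta}_{ii'}\big|\le3\varepsilon/4 .$$

   If there are none, return the $\mathbf x_i$.

**Remark 1.** Up to a rigid motion, Step 1 is the DKPS embedding of the selected queries with no truncation of the dimension. Its mean squared sampling error is also computed by Hu et al. (2026). Step 2 is a multilevel Monte Carlo construction (Giles, 2008; Giles and Haji-Ali, 2019). The constraints of Step 3 are linear in the Gram matrix of the $2n$ points, so that step is a semidefinite feasibility problem.

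## 4 Theoretical results

We make one assumption, which defines the class of collections in Definition 1.

**Assumption 1.** Each $F_{ij}$ is supported in the unit ball of $\mathbb R^p$, and each request returns a fresh independent draw.

None of the bounds depends on $p$. The lower bounds use only responses in $\{-1,1\}$.

**Theorem 1.** *Algorithm 1 is non-adaptive and has budget at most*

$$C\,\frac{\min\{m,L\varepsilon^{-2}\}+L}{\nu^2}+C\,\frac{L\log^2(1/\varepsilon)}{\varepsilon^2},$$

*where the second term is absent if $\nu\le\varepsilon$. Let $\boldsymbol\psi_i^*=\mathbb E[\mathbf x_i\mid\omega]$. With probability at least $1-\beta$, the output is $\varepsilon$-accurate and $\max_i\|\hat{\boldsymbol\psi}_i-\boldsymbol\psi_i^*\|\le\nu$.*

There is no condition on rank or eigenvalues. When $m\le k_0$, the centre is the population embedding itself, up to a rigid motion.

Our main result is the converse. Write

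$$m_*=\min\{m,\ \varepsilon^{-2}\log n\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, whenever $n^{-1/3}\le\varepsilon\le c$, $n^{-1/2}\le\nu\le c$ and $m\ge\log n$,*

$$T^*(n,m,\varepsilon,\nu)\ \ge\ c\left(\frac{m_*}{\nu^2}+\frac{\log n}{\varepsilon^2}\right).$$

Theorem 1 controls every model with high probability. Theorem 2 applies even to procedures that control only the average displacement with probability $1/2$. Taking $\beta=1/n$ in Theorem 1 gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, $T^*\asymp m_*/\nu^2$ whenever $\nu\le\varepsilon$. If $m\ge\varepsilon^{-2}\log n$, then throughout the range $\nu\le1/\log(1/\varepsilon)$,*

$$T^*(n,m,\varepsilon,\nu)\asymp\frac{\log n}{\varepsilon^2\nu^2}.$$

With $\nu=1/2$, Theorem 1 gives an $\varepsilon$-accurate embedding from $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log n)$ responses per model. Asking that it also concentrate at scale $\varepsilon$ raises the cost to order $\varepsilon^{-4}\log n$.

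The difficulty in Theorem 2 is that the centre is unspecified, so there is no given parameter whose estimation error could be bounded. We instead compare the outputs on two independent random collections. A noise-stability inequality (Proposition A.2) shows that a cheap concentrated procedure gives nearby outputs with a probability that is not too small. A volume estimate (Proposition A.3) shows that an accurate procedure does so with much smaller probability.

Stand-alone procedures face a similar cost without being asked to concentrate, because they must place two copies of one model close together.

**Theorem 3.** *Let $L\ge4$, $m\ge96L$, $0<\eta\le1/5$ and $s>0$. Consider a possibly adaptive stand-alone procedure with values in a separable Hilbert space and budget*

$$T\le c\,\eta^{-2}\min\{m,L\eta^{-2}\}.$$

*There is a collection on which the following event has probability at most $(1-e^{-L})^{\lfloor n/3\rfloor}$: all identical models are placed within distance $s$ of each other, and all pairs with $\boldsymbol\Delta_{ii'}\ge\eta$ are placed at distance at least $2s$.*

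An $\varepsilon$-accurate output satisfies this event with $s=\varepsilon$ and $\eta=3\varepsilon$. Since only a gap is required, the bound also survives constant multiplicative distortion. For $n=3$ and large $m$, it shows that order $\varepsilon^{-4}$ responses are needed at confidence $0.99$.

For non-adaptive procedures, the triangle inequality alone determines the shape of the design.

**Theorem 4.** *Let $L\ge4$, $m\ge2^{14}L$ and $0<\varepsilon\le1/23$. Consider a non-adaptive stand-alone procedure with values in any metric space. Suppose that, for every seed, at most $2^{-15}\min\{m,L\varepsilon^{-2}\}$ queries receive more than $1/(512\varepsilon^2)$ replicates. Then there is a collection on which the output is $\varepsilon$-accurate with probability at most $(1-e^{-L})^{\lfloor n/4\rfloor}$.*

Theorem 4 places no limit on the total budget. Additional lightly replicated queries cannot make up for a shortage of heavily replicated ones.

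**Corollary 2.** *Let $n\ge10^4$, $m\ge C\log n$ and $\varepsilon\le c$. The least budget of a stand-alone procedure that is $\varepsilon$-accurate with probability at least $1/2$ on every collection is of order $m_*/\varepsilon^2$. This holds both among adaptive Hilbert-valued procedures and among non-adaptive procedures with values in arbitrary metric spaces. For $m\ge\varepsilon^{-2}\log n$, the order is $\varepsilon^{-4}\log n$.*

## 5 Discussion

In the leading term of the constant-rank bound of Acharyya et al. (2025), queries and replicates enter through their product. In the optimal rank-free procedure they have separate roles. The number of queries is set by the accuracy, and the number of replicates by the concentration radius. For non-adaptive stand-alone vectors, both numbers have separate lower bounds.

The hard collections in Theorem 2 have rank $O(\varepsilon^{-2}\log n)$, so logarithmic growth of the rank already produces the full cost. The results are worst-case statements, and a known low-rank structure can reduce the cost of a joint embedding. We have not optimized the constants or carried out numerical experiments.

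Three cases remain open. When $\nu$ is large, the upper and lower bounds can differ by a factor of up to $\log^2(1/\varepsilon)$. Theorem 2 does not cover collections with $n<\max\{\varepsilon^{-3},\nu^{-2}\}$. Theorems 3 and 4 do not cover stand-alone procedures that are both adaptive and non-Hilbertian.

## 6 Appendix

Section 6.1 derives the results of Section 4 from three propositions, which are proved in Section 6.2. Section 6.3 contains the lemmas, and Section 6.4 states the outside results that we use.

### 6.1 Proofs of presented results

**Proof of Theorem 1.** We show that each of three events fails with probability at most $n^2e^{-4L}\le\beta/3$.

First, $\boldsymbol\psi^*$ is $\varepsilon/4$-accurate. This is immediate if all queries are used. Otherwise $\|\boldsymbol\psi_i^*-\boldsymbol\psi_{i'}^*\|^2$ is an average of $k$ independent variables in $[0,4]$, with mean $\boldsymbol\Delta_{ii'}^2$ and variance at most $4\boldsymbol\Delta_{ii'}^2$. Put $u=\sqrt{32L/k}\le\varepsilon/8$. By Bernstein's inequality, the average is within $u\boldsymbol\Delta_{ii'}+u^2$ of its mean except with probability $2e^{-4L}$. Apply Lemma A.2 and a union bound over pairs.

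Second, Lemma A.1, applied conditionally on the seed, gives for all $i$

$$\|\mathbf x_i-\boldsymbol\psi_i^*\|^2\le\frac{8(k+4L)}{kr}\le\frac{\nu^2}{16}.$$

Third, if Step 2 is run, then $|\hat{\boldsymbol\Delta}_{ii'}-\boldsymbol\Delta_{ii'}|\le\varepsilon/4$ for all pairs, by Proposition A.1.

Suppose that these events hold. If $\nu\le\varepsilon$, the distances between the $\mathbf x_i$ have error at most $\varepsilon/4+\nu/2\le\varepsilon$. Otherwise $\boldsymbol\psi^*$ is feasible in Step 3. Every feasible configuration is $\varepsilon$-accurate and has each row within $3\nu/4$ of the corresponding row of $\boldsymbol\psi^*$.

Step 1 uses $kr\le C(k+L)/\nu^2$ responses per model. Step 2 uses at most $CL\sum_\ell4^{K-\ell}r_\ell\le CLK^24^K$. ∎

**Proof of Theorem 2.** By taking $c$ small, we may assume that $n$ exceeds any fixed constant. It suffices to prove the two terms of the bound separately.

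*The hard collection.* Put $c_0=10^{-3}$ and $b=\lfloor\frac14\log_2n\rfloor$. Let $k$ be the largest power of two not exceeding $\min\{c_0^2\varepsilon^{-2},m/b\}$, a number which is at least $1$. Set

$$D=kb\asymp m_*,\qquad \varepsilon_1=c_0/\sqrt k\ \ge\ \varepsilon .$$

Choose $D$ disjoint groups of $\lfloor m/D\rfloor$ queries. They cover a fraction $\varpi\ge1/2$ of the queries. For $\mathbf z\in[-1,1]^D$, the model with parameter $\mathbf z$ gives a $\pm1$ response with mean $z_j$ on group $j$, and the response $1$ on the remaining queries. Two such models have dissimilarity $\sqrt{\varpi/D}\,\|\mathbf z-\mathbf z'\|$.

Let $\mathbf V$ be a $k\times k$ Hadamard matrix with rows $\mathbf v_1,\dots,\mathbf v_k$. The *anchors* are the models with parameters $\mathbf v_h\otimes\boldsymbol\sigma$, where $h\le k$ and $\boldsymbol\sigma\in\{-1,1\}^b$. There are $k2^b\le n^{11/12}\le n/2$ of them. Each of the other $n'\ge n/2$ models has a parameter $\boldsymbol\theta_i\in[-\frac12,\frac12]^D$. With $N=n'D$, the collection is described by a point $\boldsymbol\theta$ of the cube $\Omega=[-\frac12,\frac12]^N$. We draw $\boldsymbol\theta$ uniformly.

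Take a procedure with budget $T$ that satisfies Definition 1. By averaging, fix a seed for which its success probability, over $\boldsymbol\theta$ and the responses, is at least $1/2$.

*Removing the rigid motion.* For a configuration $\boldsymbol\psi$, put

$$\Phi(\boldsymbol\psi)=n^{-1/2}\big(\mathbf H_n\boldsymbol\psi\boldsymbol\psi^T\mathbf H_n\big)^{1/2}\in\mathbb R^{n\times n}.$$

The rows of $\sqrt n\,\Phi(\boldsymbol\psi)$ have the same pairwise distances as those of $\boldsymbol\psi$. By Theorem A,

$$\|\Phi(\boldsymbol\psi)-\Phi(\boldsymbol\psi')\|_F\le\sqrt2\operatorname{dist}(\boldsymbol\psi,\boldsymbol\psi').\tag{1}$$

*Validating the output.* View the coordinates of $\boldsymbol\theta$ as the means of $N$ coins. The procedure can be simulated with at most $nT$ flips. Afterwards, flip each coin $a=64/c_0^2$ more times, and let $\tilde{\boldsymbol\theta}$ be the vector of these sample means. Call the run *regular* if $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|\le c_0\sqrt N/2$. By Lemma A.1, a run is irregular with probability at most $e^{-N}$.

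Set $\chi=1$ if $\hat{\boldsymbol\psi}$ is $\varepsilon_1$-accurate for some $\boldsymbol\vartheta\in\Omega$ with $\|\boldsymbol\vartheta-\tilde{\boldsymbol\theta}\|\le c_0\sqrt N/2$. Otherwise set $\chi=0$. This defines an algorithm that makes at most $M=nT+aN$ flips and returns $\Phi=\Phi(\hat{\boldsymbol\psi})$ and $\chi$. We apply Proposition A.2 to it, with $\delta=1/2$ and $\lambda=N/s^2$, where $s$ is the constant of Proposition A.3.

*Two runs on the same collection.* A run is both successful and regular with probability at least $0.4$, and then $\chi=1$. By Jensen's inequality, two conditionally independent runs on the same $\boldsymbol\theta$ both have these properties with probability at least $0.16>e^{-2}$. They have the same centre, so (1) gives $\|\Phi-\Phi'\|_F^2\le8\nu^2$ on that event. Since $N\nu^2\ge1/2$,

$$\Lambda(0)\le2+8N\nu^2/s^2\le C_1N\nu^2,\qquad C_1=4+8/s^2 .$$

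*Two runs on independent collections.* Now let $\boldsymbol\theta'$ be independent of the first run. Suppose that the second run is regular, that $\chi'=1$, and that $\|\Phi-\Phi'\|_F\le s$. Then $\boldsymbol\theta'$ is within $c_0\sqrt N$ of the set $\mathcal B(\sqrt n\,\Phi)$ of Proposition A.3. Conditionally on $\Phi$, the latter event has probability at most $2e^{-N}$. Therefore

$$e^{-\Lambda(1)}\le2e^{-N}+e^{-N}+e^{-\lambda s^2}=4e^{-N},$$

and $\Lambda(1)\ge N/2$.

Proposition A.2 now gives

$$N/2\le C_1N\nu^2+4\sqrt{MC_1N\nu^2}.$$

If $\nu$ is smaller than a suitable absolute constant, it follows that $M\ge N/(256C_1\nu^2)$ and that $aN$ is at most half of this quantity. Hence $nT\ge N/(512C_1\nu^2)$. Since $N\ge nD/2$, we obtain $T\ge cm_*/\nu^2$.

*The second term.* This is a standard change of measure. Let $f_1$ have mean $0$ on every query. For $i\ge2$, let $f_i$ have mean $3\varepsilon\sigma_i$ on every query, where $\boldsymbol\sigma$ is uniform on $\{0,1\}^{n-1}$. Thresholding the embedded distances to $f_1$ at $3\varepsilon/2$ gives an estimate $\hat{\boldsymbol\sigma}$, which is correct whenever the output is $\varepsilon$-accurate.

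Let $I$ be an independent uniform element of $\{2,\dots,n\}$. Let $P$ be the joint law of $\boldsymbol\sigma$, $I$, the seed and the responses. Let $Q$ be the same law when the responses are generated with $\sigma_I$ flipped. Then $P(\hat{\boldsymbol\sigma}=\boldsymbol\sigma)\ge1/2$. Also $Q(\hat{\boldsymbol\sigma}=\boldsymbol\sigma)\le1/(n-1)$, because $I$ is uniform given the flipped vector and the run. Data processing and the chain rule give

$$\tfrac12\log(n-1)-\log2\le\mathrm{KL}(P\|Q)\le C\varepsilon^2\,\frac{nT}{n-1}.$$

Thus $T\ge c\varepsilon^{-2}\log n$. ∎

**Proof of Theorem 3.** Put $\alpha=\max\{12\eta^2,48L/m\}\le1/2$ and $\delta^2=3\eta^2/\alpha\le1/4$. Draw $\boldsymbol\theta$ uniformly from $[-\delta,\delta]^m$. Obtain $\boldsymbol\theta'$ by redrawing each coordinate independently with probability $\alpha$. Consider three models with $\pm1$ responses and mean vectors $\boldsymbol\theta,\boldsymbol\theta,\boldsymbol\theta'$.

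The variables $(\theta_j-\theta_j')^2/(4\delta^2)$ are independent, lie in $[0,1]$ and have mean $\alpha/6$. The Chernoff bound gives

$$\mathbb P(\boldsymbol\Delta_{13}<\eta)\le e^{-m\alpha/48}\le e^{-L}.$$

Fix a seed, and suppose that the event in the theorem fails on this triple with probability at most $e^{-L}$. Apply Proposition A.2 to the algorithm run on one model, with $\lambda=L/(4s^2)$ and $\chi=1$. We have

$$e^{-\Lambda(0)}\ge(1-e^{-L})e^{-L/4},\qquad e^{-\Lambda(\alpha)}\le3e^{-L}.$$

As $L\ge4$, these give $\Lambda(0)\le0.255L$ and $\Lambda(\alpha)\ge0.725L$. The proposition implies $\sqrt{\Lambda(\alpha)}\le\sqrt{\Lambda(0)}+4\alpha\delta\sqrt T$. Hence $4\alpha\delta\sqrt T>\sqrt L/3$, that is,

$$T>\frac{L}{432\,\alpha\eta^2}\ge\frac{\min\{m,L\eta^{-2}\}}{20736\,\eta^2}.$$

This contradicts the hypothesis if $c$ is small. So for every seed the triple fails with probability greater than $e^{-L}$.

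Use $\lfloor n/3\rfloor$ independent triples, and complete the collection arbitrarily. Given the seed, their failures are independent because the procedure is stand-alone. Averaging over the seed and the collection proves the claim. ∎

**Proof of Theorem 4.** Put $\tau^2=\min\{1,\varepsilon^2m/(32L)\}$ and $\kappa=16\varepsilon/\tau$. Then

$$\kappa^2=\max\{256\varepsilon^2,\,2^{13}L/m\}\le1/2 .$$

For $\mathbf a\in\mathbb R^m$, let $f_{\mathbf a}$ answer query $j$ with $\operatorname{sign}(\tau a_j+\xi)$, where $\xi$ is a fresh standard normal variable. Call the array of the values $\tau a_j+\xi$ generated during a run its *table*. Under $P_z$, the pairs $(a_j,b_j)$ are independent standard bivariate normal with correlation $z$, and we generate one table from $f_{\mathbf a}$ and one from $f_{\mathbf b}$.

*Population distances.* Let $\Delta$ be the dissimilarity of $f_{\mathbf a}$ and $f_{\mathbf b}$, and put $t=\tau^2/(1+\tau^2)$. By Theorem C,

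$$d_z^2:=\mathbb E_z\Delta^2=\tfrac4\pi\big(\arcsin t-\arcsin(zt)\big).$$

We have $d_0^2\le2t$ and $d_0^2-d_\kappa^2\ge4\kappa t/\pi$. Consequently

$$d_0-d_\kappa\ge\frac{\kappa\sqrt{2t}}{\pi}\ge\frac{\kappa\tau}{\pi}>5\varepsilon.\tag{2}$$

The map $x\mapsto\mathbb E\operatorname{sign}(x+\xi)$ is $1$-Lipschitz. Thus $\Delta$ is a $2\tau/\sqrt m$-Lipschitz function of $2m$ independent standard normal variables. Theorem C gives $0\le d_z-\mathbb E_z\Delta\le2\tau/\sqrt m\le\varepsilon/2$. It also shows that each of the events $\Delta>d_z+\varepsilon$ and $\Delta<d_z-\varepsilon$ has probability at most $\exp(-\varepsilon^2m/(32\tau^2))\le e^{-L}$.

Consider a block of four models $f_{\mathbf a},f_{\mathbf a},f_{\mathbf b},f_{\mathbf b'}$, where $\mathbf b$ has correlation $\kappa$ with $\mathbf a$ and $\mathbf b'$ is independent. Fix a seed, and let $\rho$ be the distance between the points computed from two tables. Suppose that accuracy fails on the block with probability at most $e^{-L}$. Then

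$$P_1(\rho>\varepsilon)\le e^{-L},\quad P_\kappa(\rho>d_\kappa+2\varepsilon)\le2e^{-L},\quad P_0(\rho<d_0-2\varepsilon)\le2e^{-L}.\tag{3}$$

*A coupling of three tables.* Let query $j$ receive $r_j$ replicates. Call it *light* if $r_j\le1/(512\varepsilon^2)$ and *heavy* otherwise. The number $H$ of heavy queries satisfies $\kappa^2H\le L/4$.

Draw a standard normal $\mathbf a$ and two tables $Y_{jl}=\tau a_j+\xi_{jl}$ and $Y'_{jl}=\tau a_j+\xi'_{jl}$. With fresh standard normal variables $\zeta_j$, define

$$b_j=\begin{cases}\kappa a_j-\kappa\tau\sum_{l\le r_j}\xi_{jl}+\sqrt{1-\kappa^2-\kappa^2\tau^2r_j}\;\zeta_j,& j\text{ light},\\[2pt] \kappa a_j+\sqrt{1-\kappa^2}\;\zeta_j,& j\text{ heavy}.\end{cases}$$

The first square root is real because $\kappa^2\tau^2r_j\le1/2$. Generate a table $Y''$ from $f_{\mathbf b}$ with fresh noise.

Each $b_j$ is standard normal and has correlation $\kappa$ with $a_j$, and the noise $\xi'$ is independent of $(\mathbf a,\mathbf b)$. So $(Y,Y')$ has law $P_1$ and $(Y',Y'')$ has law $P_\kappa$. For light $j$ we have $\operatorname{Cov}(b_j,Y_{jl})=\kappa\tau-\kappa\tau=0$, so $b_j$ is independent of $Y$.

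The law $Q$ of $(Y,Y'')$ is therefore a product over queries, which agrees with $P_0$ on light queries and with $P_\kappa$ on heavy ones. By Theorem C and data processing,

$$\mathbb E_{P_0}(dQ/dP_0)^2\le(1-\kappa^2)^{-H}\le e^{L/2}.$$

By (3) and the Cauchy–Schwarz inequality, $Q(\rho<d_0-2\varepsilon)\le\sqrt2\,e^{-L/4}$. Since $3e^{-L}+\sqrt2\,e^{-L/4}<1$, with positive probability

$$d_0-2\varepsilon\le\rho(Y,Y'')\le\rho(Y,Y')+\rho(Y',Y'')\le d_\kappa+3\varepsilon .$$

This contradicts (2). So for every seed a block fails with probability greater than $e^{-L}$. Use $\lfloor n/4\rfloor$ independent blocks and average, as in the previous proof. ∎

**Proof of Corollary 2.** Step 1 of Algorithm 1 is stand-alone, non-adaptive and Euclidean. Theorem 1 with $\nu=\varepsilon$ and $\beta=1/n$ gives the upper bound. For the lower bounds, take $L=\frac12\log n$ in Theorems 3 and 4, with $s=\varepsilon$ and $\eta=3\varepsilon$ in the former. The success probabilities there are at most $e^{-\sqrt n/5}<1/2$. ∎

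### 6.2 Proofs of supporting propositions

**Proposition A.1.** *For each pair $(i,i')$, Step 2 of Algorithm 1 gives $|\hat{\boldsymbol\Delta}_{ii'}-\boldsymbol\Delta_{ii'}|\le\varepsilon/4$ with probability at least $1-e^{-4L}$.*

**Proof.** Write $\Delta=\boldsymbol\Delta_{ii'}$, $U=U_{ii'}$, $t_\ell=2^{-\ell}$ and $t=t_K$. Let $\mathbf z$ be the difference of the two population means on a uniform query. Then $\|\mathbf z\|\le2$ and $\mathbb E\|\mathbf z\|^2=\Delta^2$. At level $\ell$, conditionally on the query, Lemma A.1 with $R=2$ gives

$$\mathbb P(\|\mathbf y_1-\mathbf z\|\ge t_\ell/2)\le e^{1-4K}\le t^4,\qquad \mathbb P(\|\mathbf y_2-\mathbf z\|\ge t_\ell)\le t^4.\tag{4}$$

Let $\pi_\ell$ be the conditional mean of the first indicator in $W_\ell$. The second indicator has conditional mean $\pi_{\ell-1}$, where $\pi_{-1}=0$. The batches are independent, so the expectations telescope to $\mathbb EU=\mathbb E[\pi_K\|\mathbf z\|^2]$. By (4), $1-\pi_K\le t^4$ whenever $\|\mathbf z\|\ge2t$. Hence

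$$|\mathbb EU-\Delta^2|\le4t^2+4t^4\le5t^2 .$$

The conditional second moment of $\langle\mathbf y_3,\mathbf y_4\rangle$ is at most $(\|\mathbf z\|^2+4/r_\ell)^2\le25$. On the event $E_\ell=\{t_\ell/2<\|\mathbf z\|<4t_\ell\}$, it is at most $4\|\mathbf z\|^4\le64t_\ell^2\|\mathbf z\|^2$. Outside $E_\ell$, the two indicators differ with probability at most $2t^4$, by (4). At most three of the events $E_\ell$ hold for any query. Therefore

$$\operatorname{Var}U\le\sum_{\ell=0}^K\frac{t^2}{t_\ell^2}\Big(64t_\ell^2\,\mathbb E[\|\mathbf z\|^2\mathbb 1_{E_\ell}]+50t^4\Big)\le192t^2\Delta^2+67t^4 .$$

By Chebyshev's inequality, $|U-\Delta^2|\le28t\Delta+22t^2$ with probability at least $3/4$. Lemma A.2 then bounds the error of the square root by $56t\le\varepsilon/4$. By Hoeffding's inequality, the median of at least $32L$ repetitions fails with probability at most $e^{-4L}$. ∎

**Proposition A.2 (noise stability).** *Consider $N$ coins with values in $\{-1,1\}$ and mean vector $\boldsymbol\theta$. A possibly randomized algorithm makes at most $M$ adaptively chosen flips. It returns a point $\Phi$ of a separable Hilbert space and a flag $\chi\in\{0,1\}$.*

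*Let $\boldsymbol\theta$ be uniform on $[-\delta,\delta]^N$, where $0<\delta\le1/2$. Obtain $\boldsymbol\theta'$ by redrawing each coordinate independently with probability $\alpha\in[0,1]$. Run the algorithm independently on $\boldsymbol\theta$ and $\boldsymbol\theta'$, and for $\lambda>0$ put*

$$\Lambda(\alpha)=-\log\mathbb E\big[\chi\chi'e^{-\lambda\|\Phi-\Phi'\|^2}\big].$$

*If $\Lambda(0)<\infty$, then*

$$\Lambda(\alpha)\le\Lambda(0)+8\alpha\delta\sqrt{M\Lambda(0)} .$$

**Proof.** By projection and dominated convergence, we may assume that $\Phi\in\mathbb R^d$. For $\mathbf y\in\mathbb R^d$, define the nonnegative statistic

$$h_{\mathbf y}=\chi\,(4\lambda/\pi)^{d/4}e^{-2\lambda\|\Phi-\mathbf y\|^2}.$$

A Gaussian integral gives $\int h_{\mathbf y}h'_{\mathbf y}\,d\mathbf y=\chi\chi'e^{-\lambda\|\Phi-\Phi'\|^2}$. Put $u_{\mathbf y}(\boldsymbol\theta)=\mathbb E_{\boldsymbol\theta}h_{\mathbf y}$ and $v_{\mathbf y}(\boldsymbol\theta)=\mathbb E_{\boldsymbol\theta}h_{\mathbf y}^2$. Then $\int v_{\mathbf y}\,d\mathbf y\le1$.

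For $A\subseteq\{1,\dots,N\}$, let $\mathbb E_A$ average over the coordinates of $\boldsymbol\theta$ in $A$. Define

$$S_A=\int\mathbb E\big[(\mathbb E_Au_{\mathbf y})^2\big]\,d\mathbf y,\qquad S=S_\emptyset,\qquad I_j=\int\mathbb E\big[u_{\mathbf y}|\partial_ju_{\mathbf y}|\big]\,d\mathbf y .$$

Then $S=e^{-\Lambda(0)}$, and $e^{-\Lambda(\alpha)}$ is the average of $S_A$ over the random set $A$ of redrawn coordinates.

Apply Lemma A.3, followed by Jensen's inequality for the concave function $\sqrt{\log x}$ on $[1,\infty)$, under the probability measure with density $u_{\mathbf y}^2/S$. This gives

$$\sum_jI_j\le2\sqrt M\int\mathbb E\Big[u_{\mathbf y}^2\sqrt{\log(v_{\mathbf y}/u_{\mathbf y}^2)}\Big]d\mathbf y\le2S\sqrt{M\Lambda(0)}.\tag{5}$$

Write $\operatorname{Ent}(G)=\mathbb E[G\log(G/\mathbb EG)]$. For a smooth $u\ge0$ on $[-\delta,\delta]$ with the uniform law,

$$\operatorname{Ent}(u^2)\le\mathbb E[u^2]\log\frac{\max u^2}{\mathbb E[u^2]}\le\max u^2-\mathbb E[u^2]\le\int_{-\delta}^{\delta}|(u^2)'|=4\delta\,\mathbb E[u|u'|].$$

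On any probability space, Jensen's inequality under the density $u^2/\mathbb E[u^2]$ gives

$$\operatorname{Ent}(u^2)\ge\mathbb E[u^2]\log\frac{\mathbb E[u^2]}{(\mathbb Eu)^2}.$$

Combining these two inequalities with Theorem B over the coordinates in $A$, we obtain

$$\mathbb E_A[u_{\mathbf y}^2]\log\frac{\mathbb E_A[u_{\mathbf y}^2]}{(\mathbb E_Au_{\mathbf y})^2}\le4\delta\sum_{j\in A}\mathbb E_A\big[u_{\mathbf y}|\partial_ju_{\mathbf y}|\big].$$

Integrate over $\mathbf y$ and the remaining coordinates. The log-sum inequality yields

$$S\log(S/S_A)\le4\delta\sum_{j\in A}I_j .$$

Each $j$ belongs to $A$ with probability $\alpha$. By convexity of $-\log$,

$$\Lambda(\alpha)\le\Lambda(0)+\frac{4\alpha\delta}{S}\sum_jI_j ,$$

and (5) completes the proof. ∎

**Proposition A.3 (small volume).** *In the construction of the proof of Theorem 2, there is an absolute constant $s>0$ with the following property. For $\mathbf Y\in\mathbb R^{n\times n}$, let $\mathcal B(\mathbf Y)$ be the set of $\boldsymbol\theta\in\Omega$ that have an $\varepsilon_1$-accurate configuration $\boldsymbol\psi\in\mathbb R^{n\times n}$ with $\|\boldsymbol\psi-\mathbf Y\|_F\le s\sqrt n$. Then the set of points within distance $c_0\sqrt N$ of $\mathcal B(\mathbf Y)$ has volume at most $2e^{-N}$.*

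**Proof.** The matrix $\mathbf O=k^{-1/2}\mathbf V\otimes\mathbf I_b$ is orthogonal. Define a norm on $\mathbb R^N$ by $\|\boldsymbol\theta\|_\diamond=\sum_i\|\mathbf O\boldsymbol\theta_i\|_1$. It satisfies $\|\boldsymbol\theta\|_\diamond\le\sqrt N\|\boldsymbol\theta\|$. Its ball of radius $xN$ has volume $(2xN)^N/N!\le(2ex)^N$.

We first show that the anchors locate $\boldsymbol\theta$ in this norm. Suppose that the dissimilarity matrices of $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ by at most $3\varepsilon_1$ in each entry. Their squared entries then differ by at most $12\varepsilon_1$. If $\mathbf w$ is an anchor, so is $-\mathbf w$, and the squared dissimilarities from $\boldsymbol\theta_i$ to $-\mathbf w$ and to $\mathbf w$ differ by $4\varpi\langle\boldsymbol\theta_i,\mathbf w\rangle/D$. Hence $|\langle\boldsymbol\theta_i-\boldsymbol\theta_i',\mathbf w\rangle|\le12\varepsilon_1D$. It follows that

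$$\|\mathbf O(\boldsymbol\theta_i-\boldsymbol\theta_i')\|_1=k^{-1/2}\sum_{h=1}^k\max_{\boldsymbol\sigma}\langle\boldsymbol\theta_i-\boldsymbol\theta_i',\mathbf v_h\otimes\boldsymbol\sigma\rangle\le12\varepsilon_1\sqrt k\,D=12c_0D .$$

Thus $\|\boldsymbol\theta-\boldsymbol\theta'\|_\diamond\le12c_0N$.

Among the configurations that occur in the definition of $\mathcal B(\mathbf Y)$, take a maximal family in which any two distance matrices differ by more than $\varepsilon_1$ in some entry. These configurations have diameter at most $3$, and $n\varepsilon_1^{-2}\log n\le CN$. By Lemma A.4, for a small enough absolute constant $s$ the family has at most $2e^N$ members. For each member, choose a parameter for which it is $\varepsilon_1$-accurate.

By maximality, every $\boldsymbol\theta\in\mathcal B(\mathbf Y)$ has dissimilarities within $3\varepsilon_1$ of those of a chosen parameter. So the set in the statement is covered by at most $2e^N$ balls of $\|\cdot\|_\diamond$-radius $13c_0N$. Its volume is at most $2e^N(26ec_0)^N\le2e^{-N}$. ∎

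### 6.3 Proofs of Lemmas

**Lemma A.1.** *Let $\xi_1,\dots,\xi_k$ be independent. Suppose that each is the distance between the average of $r$ i.i.d. vectors of norm at most $R$ and its expectation. Then, for $x\ge0$,*

$$\mathbb P\Big(r\sum_j\xi_j^2\ge8R^2(k+x)\Big)\le e^{-x}.$$

**Proof.** We have $\mathbb E\xi_j\le R/\sqrt r$. The bounded differences inequality gives $\mathbb P(\sqrt r\,\xi_j/R>1+t)\le e^{-t^2/2}$. So $r\xi_j^2/R^2$ is stochastically dominated by $2+4Z$, with $Z$ standard exponential. Hence $\mathbb E\exp(r\xi_j^2/(8R^2))\le2e^{1/4}\le e$. Multiply over $j$ and apply Markov's inequality. ∎

**Lemma A.2.** *If $b\ge0$, $u>0$ and $|U-b^2|\le ub+u^2$, then $|\sqrt{\max(U,0)}-b|\le2u$.*

**Proof.** If $b\ge u$, the error is at most $|U-b^2|/b\le2u$. If $b<u$, it is at most $\sqrt{|U-b^2|}\le\sqrt2\,u$. ∎

The next lemma uses the score identity behind the lower bounds of Impagliazzo et al. (2022) and Bun et al. (2023). It is an analogue of the influence bound for monotone decision trees of O'Donnell and Servedio (2007).

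**Lemma A.3.** *Let $h\ge0$ be a bounded statistic of an algorithm that makes at most $M$ adaptive flips of coins with means $\boldsymbol\theta\in[-\frac12,\frac12]^N$. Put $u=\mathbb E_{\boldsymbol\theta}h$ and $v=\mathbb E_{\boldsymbol\theta}h^2$. Then $u$ is a polynomial in $\boldsymbol\theta$, and*

$$\sum_j|\partial_ju|\le2u\sqrt{M\log(v/u^2)},$$

*where the right side is read as $0$ if $u=0$.*

**Proof.** Let flip $t$ use coin $J_t$ and have outcome $X_t$. Given the internal randomness, the likelihood is $\prod_t(1+X_t\theta_{J_t})/2$, so $u$ is a polynomial. Fix $\boldsymbol\theta$ and let $\sigma_j=\operatorname{sign}\partial_ju(\boldsymbol\theta)$. Differentiation gives

$$\sum_j|\partial_ju|=\mathbb E_{\boldsymbol\theta}[hV],\qquad V=\sum_t\frac{\sigma_{J_t}X_t}{1+X_t\theta_{J_t}} .$$

If $u=0$, then $h=0$ almost surely and the claim follows.

The summands of $V$ are martingale differences, each with conditional range of length at most $8/3$. Hoeffding's lemma gives $\mathbb E_{\boldsymbol\theta}e^{xV}\le e^{Mx^2}$. Let $Q$ have density $h/u$ with respect to the law $P$ of the run. By Jensen's inequality, $\mathrm{KL}(Q\|P)\le\log(v/u^2)$. Theorem B gives $x\,\mathbb E_QV\le\log(v/u^2)+Mx^2$ for all $x>0$. Optimize over $x$ and use $\mathbb E_{\boldsymbol\theta}[hV]=u\,\mathbb E_QV$. ∎

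The last lemma is a local version of the bound of Alon and Klartag (2017) on the number of separated distance matrices. Its proof uses the quantized projections of Datar et al. (2004).

**Lemma A.4.** *Let $n\ge2$, $\varepsilon_1,s\in(0,1)$ and $\mathbf Y\in\mathbb R^{n\times n}$. Let $\mathcal F$ be a family of configurations $\boldsymbol\psi\in\mathbb R^{n\times n}$ of diameter at most $3$ with $\|\boldsymbol\psi-\mathbf Y\|_F\le s\sqrt n$. Suppose that the distance matrices of any two members differ by more than $\varepsilon_1$ in some entry. Then*

$$|\mathcal F|\le2\exp\big(C\gamma(s)\,n\varepsilon_1^{-2}\log n\big),\qquad \gamma(s)=4s\log\frac1s+\log\frac{1+s}{1-s}.$$

*In particular, $\gamma(s)\to0$ as $s\to0$.*

**Proof.** It suffices to treat finite $\mathcal F$. Let $J=\lceil C\varepsilon_1^{-2}\log n\rceil$. For $l\le J$, independently draw a standard normal $\mathbf g_l\in\mathbb R^n$ and a uniform $U_l\in[0,1]$. Put

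$$\phi_l(\mathbf x)=\big\lfloor\sqrt{\pi/2}\,\langle\mathbf g_l,\mathbf x\rangle+U_l\big\rfloor .$$

Averaging over $U_l$ and then over $\mathbf g_l$ gives $\mathbb E|\phi_l(\mathbf x)-\phi_l(\mathbf x')|=\|\mathbf x-\mathbf x'\|$. The variable inside the expectation is at most $1+\sqrt{\pi/2}\,|\langle\mathbf g_l,\mathbf x-\mathbf x'\rangle|$. It is therefore sub-Gaussian with an absolute constant when $\|\mathbf x-\mathbf x'\|\le3$.

Let $\mathbf y_i$ be the rows of $\mathbf Y$. Call $\boldsymbol\psi$ *well coded* if

$$\max_{i,i'}\Big|\frac1J\sum_l|\phi_l(\boldsymbol\psi_i)-\phi_l(\boldsymbol\psi_{i'})|-\|\boldsymbol\psi_i-\boldsymbol\psi_{i'}\|\Big|\le\frac{\varepsilon_1}2$$

and

$$\sum_{i,l}|\phi_l(\boldsymbol\psi_i)-\phi_l(\mathbf y_i)|\le4snJ .$$

For large $C$, the first condition holds with probability at least $3/4$, by a union bound. The sum in the second has mean $J\sum_i\|\boldsymbol\psi_i-\mathbf y_i\|\le snJ$, so that condition also holds with probability at least $3/4$. Hence some realization of the $\phi_l$ makes at least half of $\mathcal F$ well coded.

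By the first condition, distinct well coded members have distinct integer arrays $(\phi_l(\boldsymbol\psi_i))_{i,l}$. By the second, these arrays lie in one $\ell_1$ ball of radius $4snJ$ with an integer centre. The number of integer points in that ball is at most

$$s^{-4snJ}\sum_{\mathbf z\in\mathbb Z^{nJ}}s^{\|\mathbf z\|_1}=e^{nJ\gamma(s)}.\qquad∎$$

### 6.4 Key results used from other papers

We use the inequalities of Hoeffding, Bernstein and Chernoff, and the bounded differences inequality, in their standard forms (Boucheron et al., 2013). We also use the following results.

**Theorem A** (Araki and Yamagami, 1981). *For real matrices $\mathbf A_1,\mathbf A_2$ of the same size,*

$$\|(\mathbf A_1\mathbf A_1^T)^{1/2}-(\mathbf A_2\mathbf A_2^T)^{1/2}\|_F\le\sqrt2\,\|\mathbf A_1-\mathbf A_2\|_F .$$

**Theorem B** (Boucheron et al., 2013, Chapter 4). *If $G\ge0$ is a bounded function of independent variables, then $\operatorname{Ent}(G)\le\sum_j\mathbb E\operatorname{Ent}_j(G)$, where $\operatorname{Ent}_j$ is the entropy in the $j$-th variable with the others fixed. For probability measures $P,Q$ and bounded $V$, we have $\mathbb E_QV\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^V$.*

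**Theorem C** (classical Gaussian facts).

1. *If $G$ is an $\ell$-Lipschitz function of a standard normal vector, then $\operatorname{Var}G\le\ell^2$, and each of $\mathbb P(G-\mathbb EG>x)$ and $\mathbb P(G-\mathbb EG<-x)$ is at most $e^{-x^2/(2\ell^2)}$ for $x>0$* (Boucheron et al., 2013, Chapters 3 and 5).

2. *If $(X,Y)$ has the standard bivariate normal law $\Gamma_z$ with correlation $z\in(-1,1)$, then $\mathbb E[\operatorname{sign}X\operatorname{sign}Y]=\frac2\pi\arcsin z$ (Sheppard's formula), and $\mathbb E_{\Gamma_0}(d\Gamma_z/d\Gamma_0)^2=(1-z^2)^{-1}$ (from Mehler's formula).*
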